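# LNLQ AND CRAIG IN FINITE PRECISION: ERROR UPPER BOUNDS THAT SURVIVE LOSS OF ORTHOGONALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-norm solvers LNLQ and CRAIG provide Gauss-Radau upper bounds on the errors in the solution $x$ and the multiplier $y$. The bounds were derived for orthogonal Golub-Kahan vectors, yet they are observed to hold after orthogonality is lost. We prove this for the bounds without delay. We assume only that unit vectors satisfy the Golub-Kahan relations with residuals of total Frobenius norm at most $\varphi$, and that the iterates and bounds are formed exactly from these vectors and coefficients. Let $A$ have full row rank, and let the singular value estimate satisfy $C\varphi\le\sigma_{\rm est}\le\sigma_{\min}(A)-C\varphi$ for an absolute constant $C$. Then the bounds are well defined and hold up to additive terms $O(\varphi\|x_\star\|/\sigma_{\rm est})$ in $x$ and $O(\varphi\|x_\star\|/\sigma_{\rm est}^2)$ in $y$, until the bound for $y$ has itself fallen to that level. The margin and the additive terms have optimal order even for orthonormal vectors. For consistent systems of any rank, the same estimates hold whenever a cheap scalar test is passed, with CRAIG's multiplier projected onto $\operatorname{Range}(A)$.

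**Key words.** Linear least-norm problem, error bounds, rounding errors, local orthogonality, LNLQ, CRAIG.

**AMS subject classifications.** 65F10, 65F20, 65F25, 65G50

## 1. Introduction.

Given $A\in\mathbb R^{m\times n}$ and $0\ne b\in\operatorname{Range}(A)$, we consider

$$\underset{x}{\text{minimize}}\ \tfrac12\|x\|^2\quad\text{subject to}\quad Ax=b,\tag{1}$$

with solution $x_\star=A^\dagger b$ and least-norm multiplier $y_\star=(AA^T)^\dagger b$. CRAIG (Craig, 1955) and LNLQ (Estrin, Orban, and Saunders, 2019) approximate both from the Golub and Kahan (1965) process. Given an underestimate $\sigma_{\rm est}$ of the smallest nonzero singular value $\sigma_r$, Gauss-Radau quadrature bounds their errors at every iteration (Arioli, 2013; Estrin et al., 2019).

**Motivation.** Error bounds are meant to stop a computation, and in a computation the orthogonality behind them disappears. Estrin et al. (2019, §7.1) report a problem with 43 rows on which the bounds remain valid for more than 250 iterations. They ask whether local orthogonality explains this. A user also needs to know how close $\sigma_{\rm est}$ may be to $\sigma_r$, because such bounds are very sensitive to the prescribed node (Meurant and Tichý, 2019).

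We answer both questions for errors committed in the bidiagonalization. Local orthogonality need not be assumed, because it follows from the recurrences. For matrices of full row rank, losing global orthogonality costs only an absolute constant, both in the margin required of $\sigma_{\rm est}$ and in the accuracy to which the bounds can be trusted.

Finite-precision analysis of quadrature estimates goes back to Golub and Strakoš (1994). Strakoš and Tichý (2002) justify the lower bound on the energy norm of the CG error. Papež and Tichý (2023) reduce the corresponding question for CRAIG to the size of one local orthogonality term, and leave that term unanalyzed. Theorem 3 below bounds it.

Another line of work interprets the computed coefficients. Paige (1980) confines the Ritz values to the spectral interval enlarged by order $k^{5/2}$ times the error per step. Greenbaum (1989) shows that the coefficients are exact for a larger matrix with clustered eigenvalues. Chen (2026) obtains clusters of radius linear in the precision and polynomial in $k$, and Knyazev (2026) gives an explicit radius of order $k^3$ times the local error. Our margin is of order $\sqrt k$ times the error per step. No enclosure valid for arbitrarily long runs can be that small (section 6). We obtain it by showing that the smallest Ritz value cannot drift further before the solver has converged.

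Section 2 states the results. Section 3 establishes local orthogonality, section 4 proves the error bounds, and section 5 shows that their hypotheses persist. Section 6 shows that the estimates are sharp, and section 7 concludes.

**Notation and assumptions.** Norms are Euclidean unless marked as Frobenius norms. We write $P:=AA^\dagger$, $\Pi:=I-P$, and $\langle X,Y\rangle:=\operatorname{tr}(X^TY)$, without complex conjugation. The symbol $O(\xi)$ denotes a scalar or vector of norm at most an absolute constant times $\xi$.

## 2. Background and main results.

### 2.1. The perturbed Golub-Kahan process.

Let $L_k$ be lower bidiagonal with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_k$, and let $T_k:=L_kL_k^T$. We assume that the $\alpha_j$ and $\beta_j$ are positive, that $u_1,\dots,u_{k+1}$ and $v_1,\dots,v_k$ are unit vectors, and that for some $\varphi>0$,

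$$AV_k=U_kL_k+\beta_{k+1}u_{k+1}e_k^T+F_k,\qquad A^TU_k=V_kL_k^T+G_k,\tag{2a}$$

$$\|F_k\|_F^2+\|G_k\|_F^2\le\varphi^2,\qquad \|b-\beta_1u_1\|\le\varphi\|x_\star\|.\tag{2b}$$

These relations then hold at all earlier iterations. Nothing is assumed about inner products of distinct vectors. If the process ends with $\beta_{k+1}=0$, we substitute a tiny positive value and enlarge $\varphi$ slightly. This changes neither the iterates nor the bounds.

Suppose products with $A$ and $A^T$ have errors at most $\epsilon\|A\|$ on unit vectors, and vector operations have relative accuracy $\epsilon$. After rescaling to unit length, the computed vectors satisfy (2) with

$$\varphi=O(\epsilon)\big(\sqrt k\,\|A\|+\|L_k\|_F+\beta_{k+1}\big).$$

When $k\epsilon$ is small, the coefficients are $O(\|A\|)$ (Paige, 1976), so $\varphi=O(\sqrt k\,\epsilon\|A\|)$.

### 2.2. CRAIG, LNLQ, and their bounds.

Let $t_k=(\tau_1,\dots,\tau_k):=\beta_1L_k^{-1}e_1$ and $\bar y_k^C:=L_k^{-T}t_k$. Let $\bar y_k^L$ be the least-norm solution of the first $k-1$ equations of $T_k\bar y=\beta_1e_1$. The CRAIG and LNLQ iterates are

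$$y_k^C=U_k\bar y_k^C,\quad x_k^C=V_kt_k,\qquad y_k^L=U_k\bar y_k^L,\quad x_k^L=V_kL_k^T\bar y_k^L=x_k^C-\xi_kv_k,\tag{3}$$

where the last equality defines $\xi_k$.

When $T_k\succ\sigma_{\rm est}^2I$, form $\widetilde L_k$ by replacing $\alpha_k$ with the $\omega_k>0$ for which $\sigma_{\min}(\widetilde L_k)=\sigma_{\rm est}$. With $\widetilde T_k:=\widetilde L_k\widetilde L_k^T$ and $\tilde\tau_k:=\alpha_k\tau_k/\omega_k$, set

$$R_k:=\tilde\tau_k^2-\tau_k^2,\qquad \bar\zeta_k^2:=\|\bar y_k^C\|^2-\|\bar y_k^L\|^2,\qquad \tilde\zeta_k^2:=\|\beta_1\widetilde T_k^{-1}e_1\|^2-\|\bar y_k^L\|^2.\tag{4}$$

These are the quantities that Estrin et al. (2019, §§3 and 5) update by short recurrences. We take (3) and (4) to be evaluated exactly.

The recursive CRAIG residuals are $r_0:=\beta_1u_1$ and $r_j:=-\beta_{j+1}\tau_ju_{j+1}$. The residual norm reported by LSQR is $\varrho_j:=(\sum_{i=0}^j\|r_i\|^{-2})^{-1/2}$. Throughout,

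$$\rho:=\varphi/\sigma_{\rm est}.$$

### 2.3. Main results.

**Theorem 1.** *There are absolute constants $C_0$ and $C$ with the following property. Let $A$ have any rank, let (2) hold, and let $C_0\varphi\le\sigma_{\rm est}\le\sigma_r-C_0\varphi$. If*

$$T_k\succ\sigma_{\rm est}^2I\quad\text{and}\quad C_0\,\varphi\,\sigma_{\rm est}\operatorname{tr}\big((T_k-\sigma_{\rm est}^2I)^{-1}\big)\le1,\tag{5}$$

*then, with $\epsilon_\star:=C\rho\|x_\star\|$,*

$$\|x_\star-x_k^C\|\le R_k^{1/2}+\epsilon_\star,\tag{6a}$$

$$\|y_\star-Py_k^C\|\le (R_k^{1/2}+\epsilon_\star)/\sigma_{\rm est}\le(\tilde\zeta_k^2-\bar\zeta_k^2)^{1/2}+\epsilon_\star/\sigma_{\rm est},\tag{6b}$$

$$\|x_\star-x_k^L\|\le(R_k+\xi_k^2)^{1/2}+\epsilon_\star,\tag{6c}$$

$$\|y_\star-y_k^L\|\le|\tilde\zeta_k|+\epsilon_\star/\sigma_{\rm est}.\tag{6d}$$

Apart from $\epsilon_\star$ and $P$, these are bounds (39), (40), and (42)–(44) of Estrin et al. (2019). Test (5) costs $O(1)$ operations per iteration, since the trace is obtained by differentiating the pivot recurrence for $\det(T_k-\lambda I)$. The next result says that the test cannot fail prematurely.

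**Theorem 2.** *There is an absolute constant $C_1\ge C_0$ with the following property. Let (2) hold and let $C_1\varphi\le\sigma_{\rm est}\le\sigma_r-C_1\varphi$.*

*(a) If $A$ has full row rank, then (5), and hence (6) with $P=I$, holds at every iteration up to and including the first $j$ for which $|\tilde\zeta_j|\le\rho\|\bar y_j^C\|$.*

*(b) If $A$ has any rank and $\sigma_{\rm est}\le\sigma_r/2$, then (5) and (6) hold whenever $\varrho_{k-1}>C_1\varphi\|x_\star\|\sqrt{\log(1/\rho)}$.*

## 3. Local orthogonality.

### 3.1. Scalar recurrences.

For complex $\lambda$, set $\pi_1:=1$, $\psi_0:=0$, and

$$\alpha_j\psi_j=\pi_j-\beta_j\psi_{j-1},\qquad\beta_{j+1}\pi_{j+1}=\lambda\psi_j-\alpha_j\pi_j.$$

The vectors $\pi^{(j)}:=(\pi_1,\dots,\pi_j)$ and $\psi^{(j)}:=(\psi_1,\dots,\psi_j)$ satisfy

$$L_j\psi^{(j)}=\pi^{(j)},\qquad L_j^T\pi^{(j)}=\lambda\psi^{(j)}-\beta_{j+1}\pi_{j+1}e_j.\tag{7}$$

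Fix a real $\mu$ with $T_k\succ\mu I$, and let $\operatorname{Re}\lambda\le\mu$ and $j\le k$. Because $T_j$ is a leading submatrix of $T_k$, the resolvents $S_j(\lambda):=(T_j-\lambda I)^{-1}$ and $\hat S_j(\lambda):=(L_j^TL_j-\lambda I)^{-1}$ exist. By (7),

$$\pi^{(j)}=-\beta_{j+1}\pi_{j+1}S_jL_je_j,\qquad \psi^{(j)}=-\beta_{j+1}\pi_{j+1}\hat S_je_j.\tag{8}$$

Cramer's rule for the first component shows that $\pi_{j+1}$ is a nonzero constant multiple of $\det(T_j-\lambda I)$. Also, (7) gives $\|\pi^{(j)}\|^2=\lambda\|\psi^{(j-1)}\|^2+\alpha_j\pi_j\overline{\psi_j}$ and $\|\pi^{(j)}\|\ge\sigma_{\min}(L_k)\|\psi^{(j)}\|$. Hence

$$|\alpha_j\pi_j\psi_j|\ge\|\pi^{(j)}\|^2-\mu\|\psi^{(j-1)}\|^2>0.\tag{9}$$

If the first $l-1$ rows of an unreduced tridiagonal matrix annihilate a vector, its first $l$ entries are determined up to scale. This gives the following *column property*:

- The first $l$ entries of $S_je_l$ and of $S_jL_je_l$ form multiples of $\pi^{(l)}$.
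- The first $l$ entries of $\hat S_je_l$ and of $\hat S_jL_j^Te_{l+1}$ form multiples of $\psi^{(l)}$.

We measure local orthogonality by

$$\vartheta_j(\lambda):=\frac{u_j^TU_{j-1}\pi^{(j-1)}}{\pi_j},\qquad\hat\vartheta_j(\lambda):=\frac{v_j^TV_{j-1}\psi^{(j-1)}}{\psi_j},\qquad \vartheta_1=\hat\vartheta_1:=0.\tag{10}$$

Expanding the Gram matrix and using the column property gives

$$\|U_j\pi^{(j)}\|^2=\sum_{l\le j}|\pi_l|^2(1+2\operatorname{Re}\vartheta_l),\qquad \operatorname{tr}(U_jS_jU_j^T)=\sum_{l\le j}(S_j)_{ll}(1+2\vartheta_l).\tag{11}$$

The same identities hold with $V_j,\psi,\hat S_j,\hat\vartheta_l$.

### 3.2. A bound for all shifts.

**Theorem 3.** *Assume (2) and $T_k\succ\mu I$. Let $N:=\operatorname{tr}S_k(\mu)$ and $\mu_+:=\max(\mu,0)$, and suppose that*

$$\chi:=\varphi\sqrt{N(1+\mu_+N)}\le1/48.$$

*Then for all $\lambda$ with $\operatorname{Re}\lambda\le\mu$,*

$$|\vartheta_j|\le6\chi\quad(j\le k+1),\qquad|\hat\vartheta_j|\le12\chi\quad(j\le k),\tag{12}$$

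$$|\beta_{k+1}\pi_{k+1}\psi_k(\vartheta_{k+1}-\hat\vartheta_k)|\le6\varphi\|\pi^{(k)}\|\,\|\psi^{(k)}\|.\tag{13}$$

*Proof.* Fix $j\le k$ and drop that index from matrices and from $\pi^{(j)},\psi^{(j)}$. Split a square matrix as $X=X^{\rm up}+X^{\rm low}$, with $X^{\rm low}$ its strictly lower triangle, and put $X^\pm:=X^{\rm up}-X^{\rm low}$. Computing $U^TAV$ in two ways gives

$$(U^TU-I)L-L(V^TV-I)+\beta_{j+1}U^Tu_{j+1}e_j^T=-\Omega,\qquad\Omega:=U^TF-G^TV.$$

As in Paige (1976), we separate the triangles. Multiplication by $L$ on either side takes strictly upper triangular matrices to upper triangular ones, and preserves strictly lower triangular ones. The skew-symmetric matrices $Z:=(U^TU-I)^\pm$ and $\hat Z:=(V^TV-I)^\pm$ therefore satisfy

$$ZL-L\hat Z+\beta_{j+1}U^Tu_{j+1}e_j^T=-\Omega^\pm.$$

We pair this identity with $\Gamma:=SL=L\hat S$, with $\pi\psi'^T$ where $\psi':=(\psi^{(j-1)},0)$, and with $\pi\psi^T$. In the first pairing both skew terms vanish, because $ST$ and $L^TSL$ are symmetric. In the others we use (7), together with $\pi^TZe_j=\pi_j\vartheta_j$ and $e_j^T\hat Z\psi=-\psi_j\hat\vartheta_j$. With (8), the results are

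$$\vartheta_{j+1}=\langle\Gamma,\Omega^\pm\rangle,\tag{14a}$$

$$\alpha_j\pi_j\psi_j(\vartheta_j-\hat\vartheta_j)=\langle\pi\psi'^T,\Omega^\pm\rangle,\tag{14b}$$

$$\beta_{j+1}\pi_{j+1}\psi_j(\vartheta_{j+1}-\hat\vartheta_j)=-\langle\pi\psi^T,\Omega^\pm\rangle.\tag{14c}$$

For any $X$ we have $\langle X,\Omega^\pm\rangle=\langle UX^\pm,F\rangle-\langle V(X^\pm)^T,G\rangle$ and $X^\pm=2X^{\rm up}-X=X-2X^{\rm low}$. Thus, if the four matrices $UX$, $UX^{\rm up}$, $VX^T$, $V(X^{\rm low})^T$ have Frobenius norm at most $\sqrt2\,g$, then

$$|\langle X,\Omega^\pm\rangle|\le6\varphi g.\tag{15}$$

We prove (12) by induction. Suppose it holds throughout the half-plane for $\vartheta_1,\dots,\vartheta_j$ and $\hat\vartheta_1,\dots,\hat\vartheta_{j-1}$. By (11), estimate (15) applies to $X=\pi\psi'^T$ with $g=\|\pi\|\|\psi'\|$. For $j\ge2$, put $\varsigma:=\|\pi\|/\|\psi'\|\ge\sigma_{\min}(L_k)$, so that $(\varsigma^2-\mu)^{-1}\le N$. Then (9) and (14b) give

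$$|\vartheta_j-\hat\vartheta_j|\le\frac{6\varphi\varsigma}{\varsigma^2-\mu}\le6\chi.$$

This bounds $\hat\vartheta_j$. Next,

$$\Gamma\Gamma^*\preceq T(T-\mu I)^{-2}\preceq(1+\mu_+N)S_j(\mu),$$

and similarly $\Gamma^*\Gamma\preceq(1+\mu_+N)\hat S_j(\mu)$. Interlacing gives $\operatorname{tr}S_j(\mu)=\operatorname{tr}\hat S_j(\mu)\le N$. With $g:=\chi/\varphi$, we obtain $\|\Gamma\|_F\le g$, and the trace identities in (11) at $\mu$ bound $\|U\Gamma\|_F$ and $\|V\Gamma^T\|_F$ by $\sqrt2\,g$. The column property and the norm identities in (11) at $\lambda$ give the same bound for $U\Gamma^{\rm up}$ and $V(\Gamma^{\rm low})^T$.

Hence (14a) and (15) yield $|\vartheta_{j+1}|\le6\chi$, completing the induction. Applying (15) to (14c) proves (13). ∎

The term left open by Papež and Tichý (2023, §3.3) is $\vartheta_{k+1}(0)$, up to sign. Taking $\mu=0$ bounds it by $6\varphi\|L_k^{-1}\|_F$ whenever that number is at most $1/8$.

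## 4. Error upper bounds.

In sections 4 and 5 we scale $A$ so that $\sigma_{\rm est}=1$ and $\varphi=\rho$. We omit the index $k$ where possible. We take $C_0\ge200$, and the constants in $O(\cdot)$ do not depend on $C_0$.

### 4.1. The projected problem.

Assume $T\succ I$, and define

$$\bar p:=L^{-T}e_k/\tau_k,\qquad\Lambda:=\operatorname{tr}T^{-1},\qquad\gamma:=\Lambda/\|\bar p\|^2,\qquad D(\lambda):=\det(I-\lambda T^{-1}).$$

By (8),

$$\bar p(\lambda):=(I-\lambda T^{-1})^{-1}\bar p=-\frac{\pi^{(k)}}{\tau_k\beta_{k+1}\pi_{k+1}},\qquad\vartheta(\lambda):=\vartheta_{k+1}(\lambda)=r^TU\bar p(\lambda).\tag{16}$$

Since $\beta_1e_1^T\bar p=1$, we have $\bar p=\pi^{(k)}(0)/\beta_1$ and $\beta_1e_1^T\bar p(\lambda)=1/D(\lambda)$. The recurrences at $\lambda=0$ also give $\|\bar p\|=1/\varrho_{k-1}$.

**Lemma 1.** *If $T\succ I$, then $R>0$, $R\,\bar p^T\bar p(1)=1$, and*

$$\bar y^L=\bar y^C-\gamma\bar p\perp\bar p,\qquad\xi=\gamma/\tau_k,\qquad|\bar\zeta|=\gamma\|\bar p\|,\qquad|\tilde\zeta|=(\gamma+R)\|\bar p\|,\tag{17}$$

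$$R\|\bar p\|^2\le1\le(\gamma+R)\|\bar p\|^2,\qquad\tau_k^2+R\le\gamma+R\le\tilde\zeta^2.\tag{18}$$

*For $0<\lambda<1$, we have $D(\lambda)\le e^{-\lambda\Lambda}$ and*

$$|\tilde\zeta|\le(1+\Lambda)\frac{D(\lambda)}{1-D(\lambda)}\,\frac{\lambda}{1-\lambda}\,\|\bar y^C\|.\tag{19}$$

*Proof.* The matrix $\widetilde L^{-1}$ is $L^{-1}$ with its last row multiplied by $\tilde\tau_k/\tau_k$. Thus $\widetilde T^{-1}=T^{-1}+R\bar p\bar p^T$. Its largest eigenvalue is $1$, so $R>0$, and its secular equation is $R\bar p^T\bar p(1)=1$. Bounding the rank-one term and the trace gives the first half of (18).

The vector $\bar p$ spans the null space of the first $k-1$ rows of $T$. The column property gives

$$\bar p^T\bar y^C=\sum_l\pi_l(0)(T^{-1})_{1l}=\Lambda.$$

Together with $\beta_1\widetilde T^{-1}e_1=\bar y^C+R\bar p$, this proves (17). The rest of (18) follows from (17) and $\tau_k^2\|\bar p\|^2=\|L^{-T}e_k\|^2\le\Lambda$.

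The bound on $D$ is immediate. The identity $\bar p(\lambda)=\bar p+\lambda T^{-1}\bar p(\lambda)$ gives

$$\frac1{D(\lambda)}-1=\lambda\,\bar p(\lambda)^T\bar y^C\le\frac\lambda{1-\lambda}\|\bar p\|\|\bar y^C\|.$$

Combining this with $|\tilde\zeta|\le(1+\Lambda)/\|\bar p\|$ proves (19). ∎

### 4.2. Limiting accuracy.

For the rest of section 4, assume the hypotheses of Theorem 1. Then $\|A^\dagger\|\le1$, $\|L^{-1}\|\le1$, and

$$\delta:=\rho(1+\Lambda)\le2/C_0.$$

Theorem 3 applies with $\mu=1$ and $\chi\le2/C_0$. It also applies with $\mu=1/2$ and $\chi\le\sqrt2\,\delta$. Put $p:=U\bar p$. Cauchy's estimate and (11) give

$$\vartheta_j(0)=O(\delta),\qquad\vartheta'(0)=O(\delta),\qquad\|p\|^2=(1+O(\delta))\|\bar p\|^2.\tag{20}$$

Let $d_j:=A^\dagger r_j$, $d:=d_k$, $h:=(A^\dagger)^Td$, and $\nu:=\|\Pi r\|$. The matrix $E:=A^\dagger F+(I-A^\dagger A)V$ satisfies $\|E\|_F\le\rho$, because its two terms have orthogonal ranges and $(I-A^\dagger A)V=-(I-A^\dagger A)GL^{-T}$. Rearranging (2a) gives

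$$U=(AV-F)L^{-1}+r\bar p^T,\qquad\Pi U=\Pi r\,\bar p^T-\Pi FL^{-1},\tag{21a}$$

$$A^\dagger U=(V-E)L^{-1}+d\bar p^T,\qquad(A^\dagger)^TV=\big(PU-(A^\dagger)^TG\big)L^{-T}.\tag{21b}$$

Applying the second identity of (21a) to $\bar p$ shows that $\nu\|\bar p\|\le2$. The last identity and (16) give, for $j\le k$,

$$v_j^Td_j=\tau_j\vartheta_{j+1}(0)-(\Pi r_j)^TUL^{-T}e_j-d_j^TGL^{-T}e_j.\tag{22}$$

**Lemma 2.** *For $j\le k$, we have $\|t_j\|,\|d_j\|\le2\|x_\star\|$ and $\|\Pi r_j\|\le3\rho\|x_\star\|$. Up to terms $O(\rho\|x_\star\|)$,*

$$x_\star-x^C=d,\quad x_\star-x^L=d+\xi v_k,\quad y_\star-Py^C=h,\quad y_\star-y^L=h+\gamma Pp.\tag{23}$$

*Moreover,*

$$\delta\min(\|x_\star\|,|\tilde\zeta|)=O(\rho\|x_\star\|).\tag{24}$$

*Proof.* By (2a), $r_{j-1}-r_j=\tau_j(AV-F)e_j$. Hence

$$\|\Pi r_j\|\le\rho(\|x_\star\|+\|t_j\|),\qquad d_{j-1}-d_j=\tau_j(v_j-Ee_j).$$

Let $\Theta$ be the largest of $\|x_\star\|,\|t_k\|,\|d_0\|,\dots,\|d_k\|$. We sum the identities

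$$\|d_{i-1}\|^2-\|d_i\|^2=\tau_i^2\|v_i-Ee_i\|^2+2\tau_iv_i^Td_i-2\tau_id_i^TEe_i$$

over $i\le j$. By (11), $\|UL^{-T}\|_F^2\le2\Lambda$. Using (20), (22), and Cauchy-Schwarz, we find

$$\|d_j\|^2+\|t_j\|^2=\|d_0\|^2+O(\delta\Theta^2).$$

Since $\|d_0-x_\star\|\le\rho\|x_\star\|$, this forces $\Theta\le2\|x_\star\|$ when $C_0$ is large.

The two formulas for $x$ follow from $d_0-d=(V-E)t_k$. By (21b),

$$y_\star-Py^C=(A^\dagger)^T(x_\star-x^C-G\bar y^C).$$

By (17) and (21a), $\Pi y^L=-\Pi FL^{-1}\bar y^L$. As $\|\bar y^L\|\le\|\bar y^C\|\le2\|x_\star\|$, the formulas for $y$ follow.

If $\Lambda\le1$, then $\delta\le2\rho$. Otherwise (19) with $\lambda=1/2$ gives

$$\delta|\tilde\zeta|\le\rho\,\frac{(1+\Lambda)^2}{e^{\Lambda/2}-1}\|\bar y^C\|=O(\rho\|x_\star\|).$$

This proves (24). ∎

### 4.3. Upper bounds for CRAIG.

The next inequality couples the errors in $x$ and $y$. It is in the spirit of the exact-arithmetic ellipsoid of Hallman (2020). At the quadrature node, $\vartheta(1)$ and $\hat\vartheta_k(1)$ may be far larger than $\rho$. The proof works because only their difference enters, and (13) lets the margin in $\sigma_{\rm est}$ absorb it.

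**Proposition 1.** *With $a:=h-RPp$,*

$$\|d\|^2+\tfrac12\|a\|^2\le R+O(\delta R+\nu^2).\tag{25}$$

*Proof.* Let $H:=AA^T$. Combining the identities in (21b) gives

$$H^\dagger U=PUT^{-1}+h\bar p^T+(A^\dagger)^TE',\qquad\|E'\|\le2\rho.\tag{26}$$

Multiply by $r^T$ and use (21a). For every $c\in\mathbb R^k$,

$$h^TUc=r^TUT^{-1}c+\|d\|^2\bar p^Tc-\nu^2\bar p^TT^{-1}c+O\big(\rho(\|d\|+\nu)\|c\|\big).\tag{27}$$

Put $s:=R\bar p(1)$ and $w:=Us$. By Lemma 1,

$$\bar p^Ts=1,\qquad s-T^{-1}s=R\bar p,\qquad R\|\bar p\|\le\|s\|,\qquad0\le\bar p^TT^{-1}s\le1.$$

The vectors $s$ and $L^{-1}s$ are the same multiple of $\pi^{(k)}(1)$ and $\psi^{(k)}(1)$, and $e_k^TL^{-1}s=\tau_k$. Therefore (11), (13), and (16) give

$$\tfrac34\|s\|^2\le\|w\|^2\le\tfrac54\|s\|^2,\qquad\|VL^{-1}s\|\le\sqrt2\|s\|,\qquad R|\vartheta(1)-\hat\vartheta_k(1)|\le6\rho\|s\|^2.\tag{28}$$

By (21a), both $\|\Pi w\|$ and $R\|\Pi p\|$ are at most $\nu+\rho\|s\|$.

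We estimate $Q:=w^T(P-H^\dagger)w$ in two ways. From (26),

$$(P-H^\dagger)w=-a+O(\rho\|s\|),\tag{29}$$

so $Q=Rp^Tw-h^Tw+O(\rho\|s\|^2+\nu^2)$. Since $w=(AV-F)L^{-1}s+r$ and $A^Tp=v_k/\tau_k+G\bar p$,

$$p^Tw=1+\hat\vartheta_k(1)+\vartheta(0)+O(\rho\|\bar p\|\|s\|).$$

By (16) and (27) with $c=s$,

$$h^Tw=R\big(\vartheta(1)-\vartheta(0)\big)+\|d\|^2+O(\rho\|s\|^2+\rho\|d\|^2+\nu^2).$$

Substituting these and using the last bound in (28) yields

$$Q=R\big(1+2\vartheta(0)\big)-\|d\|^2+O(\rho\|s\|^2+\rho\|d\|^2+\nu^2).\tag{30}$$

On the other hand, $\sigma_r\ge1+C_0\rho$ and $C_0\rho\le1$. The eigenvalues of $P-H^\dagger$ on $\operatorname{Range}(A)$ thus lie in $[C_0\rho/2,1]$, and

$$Q\ge\tfrac12\|(P-H^\dagger)w\|^2+\tfrac14C_0\rho\|Pw\|^2.$$

Here $\|Pw\|^2\ge\frac12\|s\|^2-2\nu^2$. Since $\|(P-H^\dagger)w\|\le\|w\|$, (29) gives

$$Q\ge\tfrac12\|a\|^2+\tfrac18C_0\rho\|s\|^2-O(\rho\|s\|^2+\nu^2).\tag{31}$$

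For large $C_0$, the positive multiple of $\rho\|s\|^2$ absorbs the corresponding errors in (30) and (31). Comparing the two gives first $\|d\|^2=O(R+\nu^2)$, and then (25). ∎

We now fix $C_0$. Proposition 1 gives $\|d\|\le(1+O(\delta))R^{1/2}+O(\rho\|x_\star\|)$. The factor $1+O(\delta)$ can be removed. There is nothing to prove if $\|d\|\le R^{1/2}$. Otherwise $R^{1/2}\le\min(2\|x_\star\|,|\tilde\zeta|)$ by Lemma 2 and (18), and (24) applies. Hence

$$\|h\|\le\|d\|\le R^{1/2}+O(\rho\|x_\star\|).\tag{32}$$

With (23), this proves (6a) and the first inequality of (6b). The second follows from

$$\tilde\zeta^2-\bar\zeta^2=R(2\gamma+R)\|\bar p\|^2\ge R.$$

We also record that $\|d\|\|\bar p\|=O(1)$, by (18), (25), and $\nu\|\bar p\|\le2$.

### 4.4. Upper bound on $\|x_\star-x_k^L\|$.

By (22) and (21a),

$$v_k^Td/\tau_k=\vartheta(0)-\nu^2\|\bar p\|^2+O(\rho)\le O(\delta).$$

Since $\xi\tau_k=\gamma>0$,

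$$\|d+\xi v_k\|^2\le\|d\|^2+\big(|\xi|+O(\delta|\tau_k|)\big)^2.$$

We have $|\tau_k|\le\min(2\|x_\star\|,|\tilde\zeta|)$, so $\delta|\tau_k|=O(\rho\|x_\star\|)$ by (24). Now (23), (32), and the triangle inequality in $\mathbb R^2$ give (6c).

### 4.5. Upper bound on $\|y_\star-y_k^L\|$.

By (16), $r^TUT^{-1}\bar p=\vartheta'(0)$. Thus (27) with $c=\bar p$ gives

$$h^Tp\le\|d\|^2\|\bar p\|^2+O(\delta).$$

From (18), (20), and (21a),

$$R\|Pp\|^2\ge R\|\bar p\|^2-O(\delta+\nu^2\|\bar p\|^2).$$

Subtracting, and using (25) and $\nu\|\bar p\|\le2$, we obtain

$$p^Ta\le-\tfrac12\|\bar p\|^2\|a\|^2+O(\delta+\nu\|\bar p\|).$$

Now $h+\gamma Pp=a+(\gamma+R)Pp$ and $Pa=a$. By (17) and (18),

$$\begin{aligned}\|h+\gamma Pp\|^2&\le(1+O(\delta))\tilde\zeta^2+\big(1-(\gamma+R)\|\bar p\|^2\big)\|a\|^2+O\big(\delta(\gamma+R)+\nu|\tilde\zeta|\big)\\&\le(1+O(\delta))\tilde\zeta^2+O(\nu|\tilde\zeta|).\end{aligned}$$

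Therefore $\|h+\gamma Pp\|\le(1+O(\delta))|\tilde\zeta|+O(\rho\|x_\star\|)$. The left side is $O(\|x_\star\|)$, because $\gamma\|\bar p\|\le\|\bar y^C\|$. We may thus remove the factor $1+O(\delta)$ by (24), as before. With (23), this proves (6d) and completes the proof of Theorem 1. ∎

## 5. Choice of $\sigma_{\rm est}$.

We show that test (5) can fail only after many Ritz values have collected near $\sigma_{\rm est}^2$, or after the vectors $u_j$ have left $\operatorname{Range}(A)$. In the first case, (19) forces convergence.

**Proposition 2.** *Assume (2) with $\sigma_{\rm est}=1$. Let*

$$\rho\le q\le\min(\tfrac12,1-\sigma_r^{-2}),\qquad1\le K\le\frac1{C_0\rho},\qquad\ell:=\frac{qK}{40}-1\ge4.$$

*Suppose $k$ is the first index at which the condition "$T_k\succ I$ and $\operatorname{tr}S_k(1)\le K$" fails. If $\|\Pi U_k\|_F^2\le1/K$, then $k\ge2$ and*

$$|\tilde\zeta_{k-1}|\le4(q/16)^{\ell/2-1}\|\bar y_{k-1}^C\|.\tag{33}$$

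*Proof.* To the left of the spectrum of $T$, the function $\operatorname{tr}S(\lambda)$ increases from $0$ to $\infty$. Hence there is a $\mu_1<1$, possibly negative, with $T\succ\mu_1I$ and $\operatorname{tr}S(\mu_1)=K$.

At $\mu:=\mu_1+1/(2K)\le3/2$, we have $T\succ\mu I$ and $\operatorname{tr}S(\mu)\le2K$. Theorem 3 applies with $\chi^2\le8/C_0^2$. Define $W(\lambda):=\operatorname{tr}(US(\lambda)U^T)$. By (11) and Cauchy's estimate,

$$\tfrac34\operatorname{tr}S(\lambda)\le W(\lambda)\le\tfrac54\operatorname{tr}S(\lambda)\quad(\lambda\le\mu_1),\qquad|\vartheta_{k+1}'(\mu_1)|\le K/4.\tag{34}$$

Write $S:=S(\mu_1)$, $Y:=US$, and $\theta:=\|A^TY\|_F$. From (2a),

$$(AA^T-\mu_1I)Y=U+\beta_{k+1}u_{k+1}e_k^TL^TS+AGS+FL^TS.$$

We pair this with $Y$. The derivative of $\vartheta_{k+1}(\lambda)=-\beta_{k+1}u_{k+1}^TUS(\lambda)Le_k$ appears, and

$$\theta^2-\mu_1\|Y\|_F^2=W(\mu_1)-\vartheta_{k+1}'(\mu_1)+\langle A^TY,GS\rangle+\langle Y,FL^TS\rangle.\tag{35}$$

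We have $\|S\|\le K$ and $\|L^TS\|^2\le K(1+K)\le2K^2$. Also,

$$\|Y\|_F^2\le\theta^2/\sigma_r^2+\|\Pi U\|_F^2K^2\le(1-q)\theta^2+K.$$

Finally, $\rho K\le\sqrt{qK}/10$, because $\rho^2K\le\rho/C_0\le q/100$. Inserting these bounds and (34) into (35) gives

$$q\theta^2\le3K+\tfrac14\sqrt{qK}\,\theta.$$

Thus $q\theta^2\le4K$, and $W'(\mu_1)=\|Y\|_F^2\le4K/q$.

Let $\eta:=q/16$. The function $W$ is convex to the left of the spectrum, so $W(\mu_1-\eta)\ge\frac34K-\frac14K$. By (34),

$$\sum_i\frac{\eta}{\lambda_i(T_k)-\mu_1+\eta}\ge\frac{2\eta K}5=\ell+1.$$

Each term is less than $1$, so $k\ge2$. Discard the term of the smallest eigenvalue. Interlacing, $T_{k-1}\succ I$, and $\mu_1<1$ give

$$\sum_ic_i\ge\ell,\qquad c_i:=\frac\eta{\lambda_i(T_{k-1})-1+\eta}\in(0,1).$$

Take $\lambda:=1-\eta$. By Bernoulli's inequality,

$$\frac{\lambda_i(T_{k-1})}{\lambda_i(T_{k-1})-\lambda}=1+\frac{c_i\lambda}\eta\ge\eta^{-c_i}.$$

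Hence $D:=\det(I-\lambda T_{k-1}^{-1})\le\eta^\ell$. Apply Lemma 1 at iteration $k-1$. There $\Lambda\le2\log(1/D)$, and $(1+2\log(1/D))D/(1-D)\le4\sqrt D$ for $D\le1/2$. Thus (19) gives (33). ∎

*Proof of Theorem 2.* For (a), we have $\Pi=0$. Choose $q=C_1\rho/2$ and $K=1/(C_0\rho)$, so that $\ell=C_1/(80C_0)-1$. If (5) first fails at iteration $k$, then $k\ge2$. Since $q/16\le1/32$, the factor in (33) is at most $(C_1/8)\,32^{2-\ell/2}\rho$. For large $C_1$ this is at most $\rho$, so the stated threshold was already reached at iteration $k-1$.

For (b), choose $q=1/2$ and $K=800\log(1/\rho)$. For large $C_1$ these values are admissible, and the factor in (33) is at most $\rho$. If (5) fails at iteration $k$, the stricter condition of Proposition 2 first fails at some $j\le k$.

Since $u_{i+1}=\pm r_i/\|r_i\|$, Lemma 2 at iteration $j-1$ gives

$$\|\Pi U_j\|_F\le3\rho\|x_\star\|/\varrho_{j-1}.$$

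For $j=1$ this follows directly from (2b). Thus either $\varrho_{j-1}\le3\rho\|x_\star\|\sqrt K$, or Proposition 2 applies. In the latter case, (17), (18), and (33) give

$$\varrho_{j-2}\le|\tilde\zeta_{j-1}|\le\rho\|\bar y_{j-1}^C\|\le2\rho\|x_\star\|.$$

The sequence $\varrho_i$ is decreasing, so both alternatives contradict the hypothesis on $\varrho_{k-1}$. ∎

## 6. Sharpness.

We return to unscaled quantities. Let $L$ be the $k\times k$ lower bidiagonal matrix of ones, with smallest singular triplet $Lc=\theta a$. Its singular values are $2\sin\frac{(2i-1)\pi}{4k+2}$, and its singular vectors are sampled sines with alternating signs. These formulas show that $\theta\le\pi/(2k+1)$, that the other singular values are at least $2\theta$, and that

$$\|a\|_\infty,\ \|c\|_\infty\le\frac2{\sqrt{2k+1}},\qquad\frac{|a_1|}\theta\ge\tfrac34\sqrt k.$$

All nonzero entries of $L^{-1}$ are $\pm1$. For $0<\varepsilon\le\theta/2$, let

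$$M:=L+\varepsilon ac^T,\qquad A:=\begin{bmatrix}M&0\\\beta e_k^T&\alpha\end{bmatrix},\qquad b:=e_1.$$

Take $u_j=v_j=e_j$, with $\beta_1=1$, $L_k=L$, $\beta_{k+1}=\beta$, and $\alpha_{k+1}=\alpha$. Then (2) holds with $\varphi=\sqrt2\,\varepsilon$. The vectors are exactly orthonormal, and each column of $F$ and $G$ has norm at most $\varphi/\sqrt k$.

**The additive terms are necessary.** Take $\alpha=2$ and $\sigma_{\rm est}=\theta/2$, and let $\beta\to0$. At iteration $k+1$, all computed bounds tend to zero, while $\|x_\star\|\to\|M^{-1}e_1\|\le\sqrt k$. For both methods the errors in $x$ and $y$ tend to

$$|a_1|\big(\theta^{-1}-(\theta+\varepsilon)^{-1}\big)\quad\text{and}\quad|a_1|\big(\theta^{-2}-(\theta+\varepsilon)^{-2}\big).$$

These are at least absolute multiples of $\rho\|x_\star\|$ and $\rho\|x_\star\|/\sigma_{\rm est}$.

**The margin is necessary.** Choose $\alpha^{-2}=k\beta^2/\alpha^2=\varepsilon/(8\theta^3)$. Since $\|M^{-T}e_k\|\le\sqrt k$,

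$$\|A^{-1}\|^2\le(\theta+\varepsilon)^{-2}+\frac{\varepsilon}{4\theta^3}\le(\theta+\varepsilon/2)^{-2}.$$

Every $\sigma_{\rm est}<\theta$ therefore satisfies $\sigma_{\rm est}\le\sigma_r-\varphi/3$. As $\sigma_{\rm est}\uparrow\theta$, we have $R_k\to0$.

However, $\|x_\star-x_k^C\|$ is at least $(\beta/\alpha)|e_k^TM^{-1}e_1|$, the modulus of the last entry of $x_\star$. For small $\varepsilon$, this exceeds an absolute multiple of $\sqrt\rho\,\|x_\star\|$. The threshold of Theorem 2(a) has not been reached, because $|\tilde\zeta_j|\ge1/(\theta^2\sqrt j)$ for $j\le k$. Thus the margin $C_1\varphi$ cannot be replaced by $\varphi/3$.

**A stopping threshold is necessary.** Let $A=1$, $u_j=v_j=1$, $\alpha_j=1-(2j-1)\varepsilon$, and $\beta_{j+1}=2j\varepsilon$, with $2k\varepsilon<1$. Then $\varphi=\sqrt{2k}\,\varepsilon$, but $\sigma_{\min}(L_k)\le1-(2k-1)\varepsilon$. Long after convergence, the Ritz values can therefore cross any fixed multiple of $\varphi$.

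## 7. Discussion.

The usual derivation of the LNLQ bounds subtracts the squared norm of an iterate from a bound on the squared norm of the solution. That step needs global orthogonality. The derivation here uses only the quantities (10), which the recurrences keep small.

For a matrix of full row rank, the practical rule is to lower $\sigma_{\rm est}$ by a multiple of $\sqrt k\,\epsilon\|A\|$ and use the existing bounds down to the level $\epsilon_\star$. For a rank-deficient matrix, test (5) indicates when they can be trusted.

We have not evaluated $C_0$, $C_1$, or $C$, and we do not know whether the logarithm in Theorem 2(b) is needed. The analysis does not cover rounding errors in evaluating (3) and (4), the sliding window refinement, or the generalized Golub-Kahan process used for preconditioning.
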